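\documentclass[journal,twocolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[neverdecrease]{paralist}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{algorithm}[theorem]{Algorithm}

\DeclareMathOperator{\cav}{cav}
\DeclareMathOperator{\Ext}{Ext}
\DeclareMathOperator{\lab}{lab}
\newcommand{\E}{\mathbf{E}}

\title{Zero-Sum Asymmetric Repeated Games with Polynomial-Time Players}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a long zero-sum repeated game, the informed player can do little better than to disclose part of the state once and never use the rest. This is the $\cav u$ theorem of Aumann and Maschler, and its proof needs an opponent who can compute beliefs. This paper studies what remains of it when the state is a long bit string, payoffs lie in $[0,1]$, and both players run in polynomial time. For informed strategies that ignore the opponent's past actions, we show that the theorem holds in all such games if and only if infinitely-often one-way functions do not exist. If one of the players has only $d$ actions, then the reduction to a single disclosure survives without any complexity assumption. Over $N$ stages, the security level of the uninformed player against all efficient strategies, and that of the informed player using strategies of the above kind, are within $(\ln d+4)/\ln N$ of their levels in a one-shot game between polynomial-time players. The conversions are explicit, use no beliefs, and extend to discounted games. Finally, given a one-way function, we construct network interdiction games with $d$ links that attain this bound asymptotically at horizon $d^{J-o(1)}$, for every integer $J\geq 2$.
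\end{abstract}

\section{Introduction}
A player with private information faces a dilemma, since acting on the information tends to give it away. A network that always routes traffic over its best channels, for example, shows an attacker which channels to block. Repeated games with one informed player are the standard model of this conflict \cite{AM}. Li and Shamma \cite{LS} gave linear programs for the security strategies of both players in finite stage games, and for approximate security strategies in discounted games. Their programs are linear in the number of states, and the statistics that the players update, a belief and a regret vector, have one entry per state.

A network with $n$ channels of uncertain capacity already has $2^n$ states, so neither player can maintain such a vector. The same limitation applies to the opponent, and it changes the question of what can be secured. This paper therefore considers \emph{succinct} games, in which states can be sampled and payoffs evaluated in polynomial time, and asks what a polynomial-time player can secure against polynomial-time opponents.

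For unrestricted players the answer is classical. Let $K$ be the state set, let payoffs lie in $[0,1]$, and let $u(p)$ be the value of the average matrix under the prior $p$. Let $\cav u$ be its least concave majorant. The value per stage $v_N$ of the $N$-stage game satisfies
\begin{align}
0\leq v_N(p)-\cav u(p)\leq \sqrt{\ln|K|/(2N)}. \label{eq:AM}
\end{align}
The limit is due to Aumann and Maschler \cite{AM}, and this form of the bound to Neyman \cite{Neyman}. The number $\cav u(p)$ is the value of a one-shot \emph{disclosure game}, in which the informed player announces a mixed action and the opponent responds. Thus (\ref{eq:AM}) says that releasing information gradually is worth almost nothing, and it says so at polynomial horizons even when $|K|=2^n$. Its proof charges each gain of the informed player to a decrease in the entropy of the opponent's belief. That argument is unavailable here. The opponent cannot compute the belief, and a pseudorandom function can turn a short state into an apparently endless supply of secrets.

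We first show that the reduction to one disclosure does not need beliefs, provided that one of the two action sets is small. Let $d$ be the size of the smaller one. Any efficient defense in the disclosure game yields an efficient defense in the repeated game that loses at most $(\ln d+4)/\ln N$. The same holds for the informed player, in the opposite direction, for strategies that ignore the opponent's past actions. Following \cite{LS}, we call those strategies $H^B$ independent. They are sufficient for unrestricted players, but for efficient players this is a restriction. No complexity assumption is used, and the state set and the larger action set may be exponentially large.

We then identify exactly when the classical rate holds. If no function is one-way on infinitely many input lengths, then an efficient $H^B$ independent strategy gains at most $\sqrt{\ln|K|/(2N)}$, plus any inverse polynomial, over one disclosure, whatever the action sets. If such a function exists, then the gain can be almost $1$ at every polynomial horizon when both action sets are exponential. It can also be $1/J-o(1)$ at horizon $d^{J-o(1)}$ when the uninformed player has $d$ actions and $J\geq2$ is an integer, which matches our upper bound including its leading constant. So, against an opponent with polynomially many actions, cryptography can make gradual release worth $\epsilon$ for about $d^{1/\epsilon}$ stages, and for no longer.

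The closest work on games relates one-way functions to the randomness needed in repeated games of complete information \cite{BF,HNU}, or uses cryptography to compute their equilibria \cite{HPS}. Naor and Rothblum \cite{NR} relate one-way functions to learning a process with a secret state. Like these works, our equivalence combines standard cryptographic tools \cite{IL,HILL,GGM,Naor} with an information argument, in our case that of \cite{Neyman}. For unrestricted players, Sandomirskiy \cite{Sand} showed that convergence to $\cav u$ can fail with nonatomic priors and infinite action sets. The analytic tool behind our unconditional result comes from online calibration. Fishelson and Mohri \cite{FM} introduced harmonic weights there, bounded the error by the discrete Hilbert transform, and gave applications to approachability. The sharp constant for calibration, through the identities of Boole \cite{Boole} and Stein and Weiss \cite{SW}, was obtained in \cite{Sharp}. We claim neither the weights nor the estimate of the transform. We use them to compare two games path by path, charging the error to whichever action set is smaller. Calling a response map as a black box is the idea of response-based approachability \cite{BS}.

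Section II treats finite stage games and contains the reduction and the equivalence. Section III carries the bounds over to discounted games. Section IV constructs the interdiction game that attains the upper bound, and Section V lists open questions.

\section{Finite Stage Asymmetric Repeated Games}

\noindent\textbf{Notation.} For a finite set $A$, $\Delta(A)$ is the set of distributions on $A$, and $e_a$ is the point mass at $a$. We write $z^+=\max\{z,0\}$ and $L_t=\sum_{j=1}^t 1/j$, so that $L_0=0$ and $L_N\geq\ln N$. A sequence is \emph{negligible} if it is $O(n^{-c})$ for every $c$. The distance between distributions is total variation, normalized to lie in $[0,1]$.

\subsection{Setup}
A \emph{succinct game} is a sequence of five-tuples $(K,A,B,M,p)$ indexed by a size parameter $n$, which we suppress.
\begin{itemize}
\item The state set $K$ and the action sets $A$ and $B$ are initial segments of the integers, written in binary. Their sizes are computable in time polynomial in $n$, and may be exponential.
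\item The payoff $M^k(a,b)\in[0,1]$ of player 1 is rational and computable in time polynomial in $n$. It is extended bilinearly to mixed actions.
\item The prior $p\in\Delta(K)$ can be sampled in time polynomial in $n$.
\end{itemize}
Throughout, $d=\min\{|A|,|B|\}$.

In the $N$-stage game $\Gamma_N$, a state $k$ is drawn from $p$ and told only to player 1, the informed player. At each stage $t$ the players simultaneously choose $a_t\in A$ and $b_t\in B$. Both actions are then observed, and payoffs are not announced. Player 1 maximizes, and player 2 minimizes,
\begin{align*}
\gamma_N(\sigma,\tau)=\E\Big[\frac1N\sum_{t=1}^N M^k(a_t,b_t)\Big].
\end{align*}
A \emph{polynomial horizon} is a polynomially bounded sequence $N=N(n)$ computable in time polynomial in $n$.

A strategy is \emph{efficient} if it is a randomized algorithm with private memory whose running time through stage $t$ is polynomial in $n$ and $t$. We let algorithms sample exactly from explicit rational distributions. Doing so with fair coins changes all payoffs negligibly. A strategy $\sigma$ of player 1 is \emph{$H^B$ independent} if it computes $a_1,a_2,\ldots$ from $k$ and its own coins alone.

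Let $g=g(n)$ be a real sequence. A strategy of player 1 \emph{guarantees} $g$ if, against each efficient opponent, the payoff is at least $g$ minus a negligible sequence. A strategy of player 2 \emph{defends} $g$ if, against each efficient opponent, the payoff is at most $g$ plus a negligible sequence. We treat the two players separately, because games between polynomial-time players need not have an equilibrium \cite{HPR}.

\subsection{The disclosure game}
In the disclosure game $\Gamma_0$, player 1 uses a randomized \emph{rule} $\phi$ to map $k$ to a mixed action $x$, given as a list of actions with rational probabilities. Player 2 sees $x$ and uses a randomized \emph{responder} $r$ to choose an action. The payoff is
\begin{align*}
\gamma_0(\phi,r)=\E\big[M^k(x,r(x))\big],\qquad x=\phi(k).
\end{align*}
Rules and responders are efficient if they run in time polynomial in $n$ and the length of their input. Guaranteeing and defending are defined as above.

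Without computational restrictions,
\begin{align}
\sup_\phi\inf_r\gamma_0(\phi,r)=\cav u(p). \label{eq:cav}
\end{align}
Indeed, a best response to $x$ concedes at most $u$ of the posterior given $x$, and the posteriors average to $p$. Conversely, player 1 can split $p$ optimally and announce an almost optimal mixed action for the resulting posterior.

Repetition never hurts the informed player, whether or not the players are efficient.

\begin{proposition}\label{prop:easy}
Consider a succinct game and a polynomial horizon $N$. If an efficient rule guarantees $g$ in $\Gamma_0$, then an efficient $H^B$ independent strategy guarantees $g$ in $\Gamma_N$. If an efficient strategy defends $g$ in $\Gamma_N$, then an efficient responder defends $g$ in $\Gamma_0$.
\end{proposition}
\begin{proof}
Let $\sigma_\phi$ compute $x=\phi(k)$ once and then play independent draws from $x$. Let $r_\tau(x)$ choose $T$ uniformly in $\{1,\ldots,N\}$, run $\tau$ against independent draws from $x$, and return $b_T$. Then $\gamma_N(\sigma_\phi,\tau)=\gamma_0(\phi,r_\tau)$ for all $\phi$ and $\tau$, and both constructions preserve efficiency.
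\end{proof}

\subsection{Security strategies when one action set is small}
The converse rests on a bound for the discrete Hilbert transform. It is a discrete form of \cite{SW}, and a similar bound is used in \cite{Sharp}. We prove it from Boole's identity \cite{Boole}: for real $\beta_i$, positive $\rho_i$ and $y>0$, each of the two sets $\{z\in\mathbb{R}:\pm\sum_i\rho_i/(z-\beta_i)>y\}$ has Lebesgue measure $\sum_i\rho_i/y$.

\begin{lemma}\label{lem:hilbert}
For every nonempty $Q\subseteq\{1,\ldots,N\}$,
\begin{align*}
\sum_{t=1}^N\Big(\sum_{s\in Q\setminus\{t\}}\frac1{t-s}\Big)^+\leq |Q|\Big(\ln\frac N{|Q|}+3\Big).
\end{align*}
\end{lemma}
\begin{proof}
Let $[\alpha_i,\beta_i]$ be the connected components of $\bigcup_{s\in Q}[s-1,s]$, and put
\begin{align*}
P(z)=\prod_{s\in Q}\frac{z-s+1}{z-s}=\prod_i\frac{z-\alpha_i}{z-\beta_i}
=1+\sum_i\frac{\rho_i}{z-\beta_i}.
\end{align*}
The residues $\rho_i$ are positive because the components are disjoint. Expanding at infinity gives $\sum_i\rho_i=|Q|$. Let $f=\ln|P|$. For $v>0$, Boole's identity shows that $\{f>v\}$ has measure
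\begin{align*}
\frac{|Q|}{e^v-1}+\frac{|Q|}{e^v+1}=\frac{|Q|}{\sinh v}.
\end{align*}
With $\mu=|Q|/N\leq 1$, it follows that
\begin{align}
\int_0^N f^+&\leq N\mu+\int_\mu^\infty\frac{|Q|\,dv}{\sinh v}\nonumber\\
&=|Q|\Big(1+\ln\coth\frac\mu2\Big)\leq |Q|\Big(1+\ln\frac3\mu\Big). \label{eq:cont}
\end{align}

Next, $\int_{t-1}^t f=\sum_{s\in Q}\ell_{t-s}$, where $\ell_j=\int_{j-1}^j\ln|1+1/z|\,dz$. We have $\ell_{-j}=-\ell_j$. For $j\geq1$, Jensen's inequality gives
\begin{align*}
\ell_j=\int_0^1\!\!\int_0^1\frac{dz\,dz'}{j+z-z'}\geq\frac1j.
\end{align*}
Since $\sum_{j=1}^i\ell_j=(i+1)\ln(i+1)-i\ln i$, the sum $\sum_{j\geq1}(\ell_j-1/j)$ equals one minus Euler's constant, which is less than $1/2$. The $t$th term in the lemma is at most
\begin{align*}
\int_{t-1}^t f^+ +\sum_{s\in Q,\,s>t}\Big(\ell_{s-t}-\frac1{s-t}\Big).
\end{align*}
Sum over $t$, and use (\ref{eq:cont}) and $1+\ln3+1/2<3$.
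\end{proof}

Given sequences $a_1,a_2,\ldots$ in $A$ and $c_1,c_2,\ldots$ in $B$, define for $t\geq2$ the harmonic averages
\begin{align}
x_t=\frac1{L_{t-1}}\sum_{s<t}\frac{e_{a_s}}{t-s},\qquad
y_t=\frac1{L_{t-1}}\sum_{s<t}\frac{e_{c_s}}{t-s}. \label{eq:xy}
\end{align}
Let $x_1$ and $y_1$ be fixed point masses, and put
\begin{align*}
\delta_N=(\ln d+4)/L_N.
\end{align*}
The next lemma compares playing $y_t$ before seeing $a_t$ with playing $c_t$ after seeing $x_t$.

\begin{lemma}\label{lem:path}
For all sequences $(a_t)$ and $(c_t)$, every state $k$ and every $N$,
\begin{align*}
\frac1N\sum_{t=1}^N\big[M^k(a_t,y_t)-M^k(x_t,c_t)\big]\leq\delta_N.
\end{align*}
\end{lemma}
\begin{proof}
Let $D_t\leq1$ be the $t$th summand. By (\ref{eq:xy}), with all indices in $\{1,\ldots,N\}$,
\begin{align}
\sum_t L_{t-1}D_t&=\sum_{s<t}\frac{M^k(a_t,c_s)-M^k(a_s,c_t)}{t-s}\nonumber\\
&=\sum_{s\neq t}\frac{M^k(a_t,c_s)}{t-s}. \label{eq:form}
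\end{align}
Let $Q_b=\{s:c_s=b\}$. The last sum equals
\begin{align*}
\sum_b\sum_t M^k(a_t,b)\sum_{s\in Q_b\setminus\{t\}}\frac1{t-s}.
\end{align*}
Since $M^k\in[0,1]$, Lemma \ref{lem:hilbert} bounds it by
\begin{align*}
\sum_{b:\,Q_b\neq\emptyset}|Q_b|\Big(\ln\frac N{|Q_b|}+3\Big)\leq N(\ln|B|+3).
\end{align*}
We may instead group (\ref{eq:form}) by the value of $a_t$ and apply Lemma \ref{lem:hilbert} with time reversed. This gives the bound $N(\ln|A|+3)$. Finally, $\sum_t(L_N-L_{t-1})=N$, and so $L_N\sum_tD_t\leq N(\ln d+3)+N$.
\end{proof}

The lemma suggests that the uninformed player consult a responder on the average of the opponent's past actions, and play the average of its past answers.

\begin{algorithm}{The uninformed player's strategy $\tau_r$\hfill{}}\label{alg}
\begin{enumerate}[(i)]
\item Let $t=1$.
\item Compute $x_t$ and $y_t$ from (\ref{eq:xy}).
\item Play $b_t$, drawn from $y_t$ with fresh coins.
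\item Privately compute $c_t=r(x_t)$ with fresh coins.
\item Record $a_t$ and $c_t$, increase $t$, and return to step (ii).
\end{enumerate}
\end{algorithm}

Apart from its calls to $r$, this strategy uses neither the payoffs, nor the prior, nor the horizon.

\begin{theorem}\label{thm:main}
Consider a succinct game and a polynomial horizon $N$.
\begin{enumerate}[(a)]
\item If an efficient responder $r$ defends $g$ in $\Gamma_0$, then $\tau_r$ is efficient and defends $g+\delta_N$ in $\Gamma_N$.
\item If an efficient $H^B$ independent strategy guarantees $g$ in $\Gamma_N$, then an efficient rule guarantees $g-\delta_N$ in $\Gamma_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
The lists $x_t$ and $y_t$ have length polynomial in $n$ and $t$, so $\tau_r$ is efficient whenever $r$ is. For any $\sigma$ and $r$, define a rule $\phi_{\sigma,r}$ as follows. Given $k$, choose $T$ uniformly in $\{1,\ldots,N\}$, simulate $\sigma$ against $\tau_r$ for $T-1$ stages, and announce $x_T$. The coins in steps (iii) and (iv) are fresh, so
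\begin{align*}
\gamma_N(\sigma,\tau_r)&=\frac1N\sum_t\E\,M^k(a_t,y_t),\\
\gamma_0(\phi_{\sigma,r},r)&=\frac1N\sum_t\E\,M^k(x_t,c_t).
\end{align*}
Lemma \ref{lem:path} now gives
\begin{align}
\gamma_N(\sigma,\tau_r)\leq\gamma_0(\phi_{\sigma,r},r)+\delta_N. \label{eq:reduction}
\end{align}
The rule $\phi_{\sigma,r}$ is efficient if $\sigma$ and $r$ are, which proves (a).

If $\sigma$ is $H^B$ independent, then $x_T$ can be generated without running $\tau_r$. Hence $\phi_{\sigma,r}$ is a single efficient rule $\phi$ that does not depend on $r$. For every efficient $r$, the left side of (\ref{eq:reduction}) is at least $g$ minus a negligible sequence. This proves (b).
\end{proof}

Suppose that $d$ is polynomially bounded and that the same $g$ can be efficiently guaranteed and defended in $\Gamma_0$. Proposition \ref{prop:easy} and Theorem \ref{thm:main} then show that $g$ is also the value of the long game between efficient players, with no restriction to $H^B$ independent strategies. Player 1 guarantees $g$, and player 2 defends $g+\epsilon$ at every polynomial horizon $N\geq(e^4d)^{1/\epsilon}$. Section IV shows that, given a one-way function, $g$ can differ from $\cav u(p)$.

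Inequality (\ref{eq:reduction}) holds for all $\sigma$. So if $r$ holds every rule, efficient or not, to $g$, then $\tau_r$ holds every strategy to $g+\delta_N$.

When both action sets are small, the method of \cite{BS} improves part (a).

\begin{proposition}\label{prop:both}
Suppose that $|A|$ and $|B|$ are polynomially bounded and that $N$ is a polynomial horizon. If an efficient responder $r$ defends $g$ in $\Gamma_0$, then an efficient strategy defends $g+\sqrt{|A||B|/(2N)}$ in $\Gamma_N$.
\end{proposition}
\begin{proof}
Player 2 keeps an integer matrix $W_t$, with $W_0=0$. At stage $t$ he computes a saddle point $(x_t,y_t)$ of $W_{t-1}$, with the row player maximizing. He plays $b_t\sim y_t$, privately draws $a'_t\sim x_t$ and $c_t=r(x_t)$, and sets
\begin{align*}
W_t=W_{t-1}+e_{a_t}e_{b_t}^\top-e_{a'_t}e_{c_t}^\top.
\end{align*}
By the saddle point property, $\E\langle W_{t-1},W_t-W_{t-1}\rangle\leq0$. Hence $\E\|W_N\|^2\leq2N$ in the Frobenius norm. The entries of $W_N$ sum to zero, so $\langle M^k,W_N\rangle\leq\frac12\sqrt{|A||B|}\,\|W_N\|$. Finally, $\E\langle M^k,W_N\rangle/N$ is the payoff in $\Gamma_N$ minus $\gamma_0(\phi,r)$, where the efficient rule $\phi$ simulates the play and announces $x_T$ for a uniform $T$.
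\end{proof}

\subsection{Private information on both sides}
Lemma \ref{lem:path} holds path by path, so it does not require the information to be nested. Suppose that the state is a pair $(k,l)$, possibly correlated, and that player 1 learns $k$ and player 2 learns $l$. In the \emph{open} version of $\Gamma_N$, player 1 announces a mixed action $x_t$ at each stage, player 2 publicly replies $c_t$, and the stage payoff is $M^{k,l}(x_t,c_t)$. Moving second in this way is worth at most $\delta_N$.

\begin{theorem}\label{thm:two}
Consider a succinct game with private information on both sides and a polynomial horizon $N$. If an efficient strategy defends $g$ in the open version, then an efficient strategy defends $g+\delta_N$ in $\Gamma_N$.
\end{theorem}
\begin{proof}
Run Algorithm \ref{alg}, but obtain $c_t$ by announcing $x_t$ to the given strategy. Let $\sigma$ be an efficient opponent. In the open version, player 1 can simulate $\sigma$ while announcing the $x_t$ of (\ref{eq:xy}), because he sees the replies and can draw $b_t\sim y_t$ himself. The state and the sequences $(a_t)$ and $(c_t)$ have the same joint law in the two games. Lemma \ref{lem:path} compares the payoffs.
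\end{proof}

\subsection{The classical rate and one-way functions}
We return to one informed player. A polynomial-time function $f$ is \emph{one-way on} an infinite set $I$ of integers if every efficient algorithm, given $n$ and $f(w)$ for a uniform $w\in\{0,1\}^n$, finds a preimage with probability negligible along $I$. Ordinary one-way functions are the case in which $I$ contains all $n$. A function that is one-way on some $I$ is \emph{infinitely-often one-way}.\footnote{One may also let the hard lengths depend on the inverter and on the polynomial. The definitions agree. Enumerate the clocked inverters, and choose $n_j>n_{j-1}$ at which the algorithm that tries the first $j$ of them succeeds with probability below $n_j^{-j}$. Then take $I=\{n_j\}$.} We use two standard results.

\begin{proposition}[\cite{IL}]\label{prop:ext}
Suppose that infinitely-often one-way functions do not exist. For every efficiently samplable pair $(Y,Z)$ and every polynomial $q$, there is an efficient randomized algorithm $\Ext$ such that $(Y,\Ext(Y))$ is within distance $1/q(n)$ of $(Y,Z)$ for all large $n$.
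\end{proposition}

\begin{proposition}[\cite{HILL,GGM}]\label{prop:prf}
Suppose that some function is one-way on $I$. There are a polynomial $\kappa=\kappa(n)\geq n$ and polynomial-time functions $F_w:\{0,1\}^n\to\{0,1\}^{4\kappa}$, $w\in\{0,1\}^\kappa$, with the following property. Every efficient oracle algorithm distinguishes $F_w$, for uniform $w$, from a random function with advantage negligible along $I$.
\end{proposition}

The first of these restores the classical rate.

\begin{theorem}\label{thm:noowf}
Suppose that infinitely-often one-way functions do not exist. Consider a succinct game, a polynomial horizon $N$, and an efficient $H^B$ independent strategy $\sigma$ that guarantees $g$ in $\Gamma_N$. Let $q$ be a polynomial, and put $\eta=\sqrt{\ln|K|/(2N)}+1/q$.
\begin{enumerate}[(a)]
\item Some efficient rule guarantees $g-\eta$ in $\Gamma_0$.
\item If $|B|$ is polynomially bounded, then $g\leq\cav u(p)+\eta$ for all large $n$.
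\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $T$ be uniform in $\{1,\ldots,N\}$, and let $h=(a_1,\ldots,a_{T-1})$ be generated by $\sigma$. Apply Proposition \ref{prop:ext} to $(h,a_T)$ with error $1/(2q)$. Let $\nu\geq2q^2\ln|B|$ be a positive polynomial. The rule $\phi$ generates $h$ from $k$, runs $\Ext(h)$ independently $\nu$ times, and announces the empirical distribution $x$ of the results.

Fix an efficient responder $r$. Let $\tau$ construct $x$ in the same way at every stage, from the observed actions of player 1 and with fresh coins, and play $r(x)$. On one probability space, take $k$, $h$, $a_T$, $x$, $b=r(x)$ and one further sample $a'=\Ext(h)$. Then
\begin{align*}
\gamma_N(\sigma,\tau)=\E\,M^k(a_T,b),\qquad
\gamma_0(\phi,r)=\E\,M^k(x,b).
\end{align*}
Given $(k,h)$, the samples defining $x$ are independent and have the law of $a'$. Hoeffding's maximal inequality over $B$ gives
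\begin{align}
\E\,M^k(a',b)-\E\,M^k(x,b)\leq\sqrt{\frac{\ln|B|}{2\nu}}\leq\frac1{2q}. \label{eq:sample}
\end{align}

By the chain rule for mutual information,
\begin{align*}
\mathrm{I}(k;a_T\mid h)=\frac1N\,\mathrm{I}(k;a_1,\ldots,a_N)\leq\frac{\ln|K|}N.
\end{align*}
Let $a''$ have the conditional law of $a_T$ given $h$, independently of $k$ given $h$. By Pinsker's inequality, $(k,h,a_T)$ and $(k,h,a'')$ are within distance $\sqrt{\ln|K|/(2N)}$. For large $n$, $(k,h,a'')$ and $(k,h,a')$ are within $1/(2q)$. The action $b$ is generated from $h$ with independent coins, so appending it does not increase these distances. Together with (\ref{eq:sample}), this yields $\gamma_N(\sigma,\tau)\leq\gamma_0(\phi,r)+\eta$ for large $n$. Since $\tau$ is efficient, (a) follows.

(b) Take the rule $\phi$ from (a) with $3q$ in place of $q$. Apply Proposition \ref{prop:ext} to the pair $(x,k)$. Given $x$, a responder draws polynomially many states from $\Ext(x)$, estimates $\E[M^k(x,b)\mid x]$ for each $b$, and returns a minimizer of the estimates. By Hoeffding's inequality, the error and the sample size can be chosen so that the largest estimation error has expectation at most $1/(6q)$. This efficient responder concedes at most
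\begin{align*}
\E\min_b\E[M^k(x,b)\mid x]+\frac1{3q}\leq\cav u(p)+\frac1{3q}.
\end{align*}
Comparing with the guarantee of $\phi$ proves (b).
\end{proof}

With a one-way function and two large action sets, the reduction to one disclosure fails completely. The example is an authenticated form of the classical game in which the larger number wins.

\begin{theorem}\label{thm:fail}
Suppose that some function is one-way on $I$. There is a succinct game in which an efficient responder holds every rule to $1/(n+1)$, while an efficient $H^B$ independent strategy guarantees, at every polynomial horizon, the sequence equal to $1$ on $I$ and $0$ elsewhere.
\end{theorem}
\begin{proof}
The state $k$ is a uniform key for $F$. An action of player 1 is a pair $(t,z)$, where $t$ is an $n$-bit integer and $z\in\{0,1\}^{4\kappa}$. It is \emph{valid} if $z=F_k(t)$. Let $B=A^n$. The payoff is $1$ if the action of player 1 is valid and its integer strictly exceeds that of every valid entry of $b$. Otherwise it is $0$.

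The responder returns $n$ independent draws from $x$. Among $n+1$ such draws, at most one is valid and strictly larger than all other valid draws. By symmetry, the payoff is at most $1/(n+1)$ for every $k$ and $x$.

In the repeated game, let player 1 play $(t,F_k(t))$ at stage $t$. He loses only if player 2 produces a value of $F_k$ at an argument not played before. For a random function, this has probability at most $n2^{-4\kappa}$. The play and its payoff can be simulated with oracle access to $F_k$, so Proposition \ref{prop:prf} completes the proof.
\end{proof}

We can now state the equivalence. Item (ii) is the structural form of the $\cav u$ theorem with its classical rate, item (iii) is its qualitative form, and item (iv) is its numerical form.

\begin{theorem}\label{thm:equiv}
The following statements are equivalent.
\begin{enumerate}[(i)]
\item Infinitely-often one-way functions do not exist.
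\item Conclusion (a) of Theorem \ref{thm:noowf} holds for all games, horizons, strategies and polynomials considered there.
\item For every succinct game and constant $\epsilon>0$, there is a polynomial horizon $N$ such that, whenever an efficient $H^B$ independent strategy guarantees $g$ in $\Gamma_N$, some efficient rule guarantees $g-\epsilon$ in $\Gamma_0$.
\item Conclusion (b) of Theorem \ref{thm:noowf} holds for all games, horizons, strategies and polynomials considered there.
\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem \ref{thm:noowf}, (i) implies (ii) and (iv). Since $\ln|K|$ is polynomially bounded, (ii) implies (iii). Theorem \ref{thm:fail} shows that (iii) implies (i). Finally, suppose that (i) fails, and take the game of Theorem \ref{thm:sharp} below. There $\ln|K|$ is bounded by a polynomial that does not depend on $J$. For a large constant $J$ and $N=N^*$, we therefore have $\ln|K|=o(N)$. The guarantee exceeds $\cav u(p)$ by $1/J-o(1)$ on an infinite set, so (iv) fails.
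\end{proof}

\section{$\lambda$-Discounted Asymmetric Repeated Games}

\subsection{Setup}
In the discounted game $\Gamma_\lambda$, stage $t$ has weight $\lambda(1-\lambda)^{t-1}$. We assume that $\lambda=\lambda(n)\in(0,1)$ is rational and computable in polynomial time, and that $1/\lambda$ is polynomially bounded. The stages after $\lceil n/\lambda\rceil$ have total weight at most $e^{-n}$.

\subsection{Security strategies of both players}
Algorithm \ref{alg} does not depend on the horizon, and it needs no change under discounting.

\begin{theorem}\label{thm:disc}
For $\lambda$ as above, Proposition \ref{prop:easy} and Theorems \ref{thm:main} and \ref{thm:noowf} hold for $\Gamma_\lambda$, with $\delta_N$ replaced by
\begin{align*}
\delta_\lambda=\frac{\ln d+5}{\ln(1/\lambda)}
\end{align*}
and with $\sqrt{\ln|K|/(2N)}$ replaced by $\sqrt{\lambda\ln|K|/2}$.
\end{theorem}
\begin{proof}
In each proof, draw $T$ with probabilities $\lambda(1-\lambda)^{t-1}$. Conditioning on $T\leq\lceil n/\lambda\rceil$ keeps the simulations efficient and has a negligible effect. The information bound becomes $\lambda\ln|K|$, because no stage has weight above $\lambda$. It remains to prove the discounted form of Lemma \ref{lem:path}.

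Let $\bar D_N$ be the average in that lemma, and let $\Lambda=\ln(1/\lambda)$. From $L_N\bar D_N\leq\ln d+4$ and $\bar D_N\leq1$ we obtain
\begin{align*}
\Lambda\bar D_N\leq\ln d+4+(\Lambda-L_N)^+\leq\ln d+4+\frac1{\lambda N}.
\end{align*}
The discounted sum of the $D_t$ equals $\sum_N\omega_N\bar D_N$, where $\omega_N=\lambda^2N(1-\lambda)^{N-1}$. Both $\sum_N\omega_N$ and $\sum_N\omega_N/(\lambda N)$ equal $1$. Hence the discounted sum is at most $\delta_\lambda$.
\end{proof}

\section{Case Study: A Network Interdiction Problem}
The interdiction example of \cite{LS} has two channels. Here a network has $n$ links and many routes, and each route uses a small secret set of links. At each stage the network selects a route by transmitting its label, and the attacker blocks one link. We design the labels so that a later route exposes a link of every earlier route, while the links of unused routes stay hidden from an efficient attacker. The network then does well by moving on at every stage, and worse with any fixed mixture of routes.

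Suppose that some function is one-way on $I$, and take $F$ and $\kappa$ from Proposition \ref{prop:prf}. We describe the game for large $n$. Let $J=J(n)$ be a polynomial-time computable integer with $2\leq J\leq\log_2n$, and put
\begin{align*}
m=\big\lceil n/\lceil\log_2n\rceil^3\big\rceil,\qquad N^*=m^J-1.
\end{align*}
Routes are numbered $1,\ldots,N^*$. For a route $t$, define two subsets of $\{1,\ldots,N^*\}$.
\begin{itemize}
\item $U(t)$ consists of the positive numbers $m^j\lfloor t/m^j\rfloor$ with $0\leq j<J$.
\item $S(t)$ consists of the numbers $s$ that, for some $0\leq j<J$, are multiples of $m^j$ and satisfy $t\leq s<t+m^{j+1}$.
\end{itemize}
Thus $1\leq|U(t)|\leq J$ and $|S(t)|\leq mJ$. The elements of $U(t)$ are at most $t$, and those of $S(t)$ are at least $t$. These sets come from the usual $m$-ary tree of intervals. Multiscale constructions also underlie the lower bounds for swap regret \cite{DDFG,PR} and calibration \cite{Sharp}.

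\begin{lemma}\label{lem:tree}
If $1\leq t\leq t'\leq N^*$, then $S(t)\cap U(t')\neq\emptyset$.
\end{lemma}
\begin{proof}
Take the largest $j<J$ for which $s=m^j\lfloor t'/m^j\rfloor$ is at least $t$. It exists because $j=0$ qualifies. Then $m^{j+1}\lfloor t'/m^{j+1}\rfloor<t$, by maximality or, if $j=J-1$, because $t'<m^J$. Hence $t\leq s\leq t'<t+m^{j+1}$.
\end{proof}

The state is $k=(w,R)$, where $w\in\{0,1\}^\kappa$ and $R=(R_1,\ldots,R_n)$ with $R_i\in\{0,1\}^{4\kappa}$. It is uniformly distributed and has $\kappa+4\kappa n$ bits, whatever $J$ is. The attacker's action set is the set of links $B=\{1,\ldots,n\}$.

For each index $s$, let $w_s$ be the first $\kappa$ bits of $F_w(s)$, and let the link $\theta_s\in B$ be given by the next $n$ bits modulo $n$. Write $G(v)=F_v(0)$. Following the commitment scheme of Naor \cite{Naor}, define the \emph{seal}
\begin{align*}
C_s=G(w_s)\oplus R_{\theta_s}.
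\end{align*}
Route $t$ uses the links $\{\theta_s:s\in S(t)\}$, and its label is
\begin{align*}
\lab_k(t)=\big(t,\;R,\;(C_s)_{s\in S(t)},\;(\theta_s,w_s)_{s\in U(t)}\big).
\end{align*}
The network's actions are all strings of a fixed polynomial length large enough to encode a label. An action is \emph{true} in state $k$ if it equals some $\lab_k(t)$, and \emph{false} otherwise. The payoff is $1$ if the action is the true label of a route that avoids the blocked link, and $0$ otherwise. This is a succinct game with $d=|B|=n$.

\begin{theorem}\label{thm:sharp}
Suppose that some function is one-way on $I$. The game above has the following properties.
\begin{enumerate}[(a)]
\item An efficient responder holds every rule, efficient or not, to $1-1/J+n^24^{-\kappa}$. In particular, this number bounds $\cav u(p)$ from above.
\item At every polynomial horizon $N\leq N^*$, the efficient $H^B$ independent strategy $a_t=\lab_k(t)$ guarantees the sequence equal to $1-mJ/n$ on $I$ and $0$ elsewhere. Here $mJ/n=o(1/J)$.
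\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $a$ and $a'$ be actions in the format of labels, with route numbers $t$ and $t'$. Say that $a'$ \emph{opens} $a$ if, for some $s\in S(t)\cap U(t')$, the pair $(\theta'_s,w'_s)$ listed in $a'$ satisfies $G(w'_s)\oplus R_{\theta'_s}=C_s$, where $R$ and $C_s$ are read from $a$. Malformed strings neither open nor are opened. The relation can be tested efficiently without knowing $k$.

Given $x$, the responder finds an action $a'$ in its support that opens the largest $x$-mass of actions. It blocks $\theta'_s$ for a uniform $s\in U(t')$. If that mass is zero, it blocks any link.

Call $R$ \emph{binding} if $G(v)\oplus R_\theta=G(v')\oplus R_{\theta'}$ always implies $\theta=\theta'$. The strings $G(v)\oplus G(v')$ take at most $2^{2\kappa}$ of the $2^{4\kappa}$ possible values. So $R$ fails to be binding with probability at most $n^24^{-\kappa}$.

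Fix a state with binding $R$ and any $x$, and let $\beta$ be the mass of false actions. If $\beta=1$, the payoff is zero. Otherwise, by Lemma \ref{lem:tree}, the true label with the largest route number in the support opens all true labels in the support. Hence $a'$ opens mass at least $1-\beta$, of which at least $1-2\beta$ is true. If $a'$ opens $\lab_k(t)$ at index $s$, then $\theta'_s=\theta_s$, which is a link of route $t$. That route is therefore blocked with probability at least $1/J$. The payoff is at most
\begin{align*}
1-\beta-\frac{1-2\beta}J\leq1-\frac1J,
\end{align*}
since $J\geq2$. Averaging over states and using (\ref{eq:cav}) proves (a).

(b) Fix an efficient $\tau$. Consider the experiment that draws $T$ uniformly in $\{1,\ldots,N\}$, runs $\tau$ on the first $T-1$ labels, and tests whether $b_T\in\{\theta_s:s\in S(T)\}$. Its success probability is one minus the payoff.

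The experiment is efficient and uses $w$ only through calls to $F_w$. We may therefore replace $F_w$ by a random function, with a change that is negligible along $I$. The pairs $(\theta_s,w_s)$ are then independent, and each $w_s$ is uniform and independent of $\theta_s$.

The first $T-1$ labels list such pairs only for $s<T$. For $s\geq T$, the seed $w_s$ enters only through $G(w_s)$, and only polynomially many of these seeds occur. By Proposition \ref{prop:prf} and a hybrid argument, we may replace these strings $G(w_s)$ by independent uniform strings, again with a negligible change along $I$. The corresponding seals are now independent of the links. Hence, given $T$, the action $b_T$ is independent of $(\theta_s)_{s\in S(T)}$. The test succeeds with probability at most $mJ(1/n+2^{-n})$.

Finally, $mJ^2/n\to0$ because $J\leq\log_2n$.
\end{proof}

For a constant $J$, the horizon $N^*=n^{J-o(1)}$ is polynomial, and $\delta_{N^*}=1/J+o(1)$. Along $I$, the network secures $1-o(1)$ in the repeated game and at most $1-1/J+o(1)$ in the disclosure game. Both parts of Theorem \ref{thm:main} are therefore asymptotically exact at these horizons. The same is true of $\delta_\lambda$ for $\lambda=\lceil\log_2 n\rceil/N^*$, since the stages after $N^*$ then have weight at most $1/n$. For $J=\lfloor\log_2n\rfloor$ we obtain a single game in which, along $I$, the gap is at least $(1-o(1))/\log_2n$ at every polynomial horizon. Proposition \ref{prop:both} shows that the network's action set cannot be polynomially bounded in such an example.

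The seals also show that the one-shot level in Theorem \ref{thm:main} can differ from $\cav u(p)$. Take two links and a uniform state $(\theta,v,R)$ whose only true label is $(R,G(v)\oplus R_\theta)$. The network wins if it sends this label and $b\neq\theta$. Announcing the label guarantees $1/2$ along $I$, and a uniform guess defends $1/2$. An unrestricted responder can instead draw a label from $x$ and break its seal by exhaustive search. For binding $R$, this concedes at most $\beta(1-\beta)\leq1/4$, where $\beta$ is the false mass. Hence $\cav u(p)\leq1/4+o(1)$.

\section{Future Work}
Theorem \ref{thm:main}(b) and the equivalence in Theorem \ref{thm:equiv} are proved only for $H^B$ independent informed strategies. An efficient informed player who watches the opponent might use him as a source of computation. In the proof of Theorem \ref{thm:noowf}, the predictor would then have to work on histories that it helped to create, and we do not know which complexity assumption characterizes that case. Our matching lower bound concerns a small action set for the uninformed player and integer exponents. The exact loss for a small action set of the informed player, and at the other exponents, is not determined here. For private information on both sides, Theorem \ref{thm:two} removes the simultaneity of moves, and it remains to find the analogue of the one-shot disclosure game.

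\end{document}
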